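# Convergence and Backward Stability of the CGS Method with Inexact Products and Rounding Errors, Away from Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the CGS method as it is run inside Newton-like methods for large sparse nonlinear systems, with products replaced by differences and with rounding errors. We assume that there is no near-breakdown: both denominators of the method stay above $1/M$ times the norms of the current vectors. This can be monitored during the run, but we do not prove that it holds. Let $K$ be the numerical range of the matrix, or its spectrum if the matrix is diagonalizable, and let $0\notin K$. Until the tolerance is reached, the $k$-th residual is bounded, up to a polynomial factor, by the square of the min-max quantity of degree $k$ for a small neighbourhood of $K$. The number of correct digits required is only logarithmic in $k$, $M$, the inverse tolerance and the inverse width of the neighbourhood. In the spectral case, the dimension and the eigenvector condition number also enter logarithmically. The computed coefficients are exactly those of the error-free method on a system enlarged by weakly excited eigenvalues near $K$. This is a nonsymmetric counterpart of Greenbaum's theorem, and it has an analogue for BiCG. Under the same proviso on breakdown, we obtain global convergence and a work estimate for the Jacobian-free descent method on strongly monotone systems with bounded, Lipschitz continuous Jacobian matrix.

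**Keywords**

Nonlinear equations, Jacobian-free Newton methods, nonsymmetric linear systems, CGS, BiCG, inexact products, rounding errors, backward stability

**AMS classification.** 65F10, 65G50, 65H10

## 1 Introduction

Let $f:\mathcal R^n\to\mathcal R^n$ have a continuous Jacobian matrix $J(x)$. A descent method for the system $f(x)=0$ moves from $x_i$ along a direction $d_i$ satisfying

$$\|J(x_i)d_i+f(x_i)\|\le\overline\omega\,\|f(x_i)\|,\qquad 0<\overline\omega<1. \tag{1.1}$$

Lukšan and Vlček [12] compute $d_i$ by a smoothed version of Sonneveld's CGS method [16], which needs no transpose and stores a fixed number of vectors. In their Jacobian-free variant, each product $J(x)y$ is replaced by

$$\frac{\|y\|}{\tau}\Big(f\big(x+\tau y/\|y\|\big)-f(x)\Big). \tag{1.2}$$

Their convergence theory takes (1.1) as given. The inner iteration is justified there by finite termination, with two reservations: breakdown and rounding errors. Our aim is to remove the second reservation and to replace finite termination by a rate of convergence.

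This is not a matter of continuity. An error made in one step can be amplified exponentially, after which biorthogonality is lost and the computed run no longer resembles the exact one. For symmetric matrices the difficulty was overcome by Paige [14] and Greenbaum [9]. Greenbaum showed that the perturbed conjugate gradient method behaves like the exact method for a larger matrix with eigenvalues in small intervals about the original ones. That theory relies on symmetry.

For nonsymmetric matrices the available results are of a different kind. Bai [1] extended part of Paige's analysis of Ritz values. Paige, Panayotov and Zemke [15] gave an augmented perturbation result for the two-sided Lanczos process. Tong and Ye [17] bounded the computed BiCG residual in terms of a perturbed matrix and a factor that depends on the conditioning of the computed basis. The papers [5] and [10] estimate the gap between the true and the updated residual, but do not show that the latter converges. The analyses of the differences (1.2) in [3] and [11] use the orthonormal basis of the Arnoldi process. We know of no published convergence bound for the perturbed CGS method.

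Our hypothesis on the run is local: in each step, the two denominators are at least $1/M$ times the norms of the current vectors. Nothing is assumed about biorthogonality or linear independence. Let $K\not\ni0$ be the numerical range of the matrix or, for a diagonalizable matrix, its spectrum. Let $K_\delta$ be the closed $\delta$-neighbourhood of $K$, and write

$$\mathcal E_k(K_\delta)=\min\Big\{\max_{z\in K_\delta}|T(z)|:\ T\text{ a polynomial},\ \deg T\le k,\ T(0)=1\Big\}.$$

For errors of inverse polynomial size, Theorem 1 bounds the $k$-th residual by a polynomial factor times $\mathcal E_k(K_\delta)^2$, until the tolerance is reached. The version for the numerical range allows defective matrices and has constants that involve the dimension only through $M$. The spectral version allows indefinite matrices and needs no separation of eigenvalues. Theorem 2 is the corresponding backward stability statement.

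The proofs do not compare the computed run with the exact one. We attach to each step a $2\times2$ matrix function of a complex variable, which remains almost a projector in spite of the errors. We then use analyticity to bound certain long products of $2\times2$ matrices outside $K_\delta$. Lemma 3 is a roughness argument familiar from exponential dichotomies [4]. The use of convexity in Lemma 4 was suggested by Gonchar's theorem [8] on diagonal Padé approximants without poles.

Section 2 states the assumptions and derives the local relations. Section 3 bounds the products. Section 4 contains the main theorems, including the one for BiCG, and Section 5 returns to nonlinear equations.

## 2 The CGS method in the presence of errors

Consider a linear system $As=b$, $b\ne0$, where $A$ is the real, possibly preconditioned, matrix. Let $w$ be the shadow vector; the choice in [12] is parallel to $b$. We use the Euclidean and spectral norms and scale the data so that $\|A\|\le1$ and $\|w\|=1$.

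**Algorithm 1.** CGS method with tolerance $0<\omega<1$.

Set $s_0=0$ and $r_0=u_0=p_0=b$. For $j=0,1,2,\dots$, stop if $\|r_j\|\le\omega\|b\|$, and otherwise set

$$\begin{aligned}
&v_j=Ap_j,\qquad \alpha_j=w^Tr_j/w^Tv_j,\qquad q_j=u_j-\alpha_jv_j,\\
&s_{j+1}=s_j+\alpha_j(u_j+q_j),\qquad r_{j+1}=r_j-\alpha_jA(u_j+q_j),\\
&\beta_j=w^Tr_{j+1}/w^Tr_j,\qquad u_{j+1}=r_{j+1}+\beta_jq_j,\qquad p_{j+1}=u_{j+1}+\beta_j(q_j+\beta_jp_j).
\end{aligned}$$

The coefficients define polynomials by $\varphi_0=\psi_0=1$ and

$$\begin{pmatrix}\varphi_{j+1}\\ \psi_{j+1}\end{pmatrix}=B_j(\zeta)\begin{pmatrix}\varphi_j\\ \psi_j\end{pmatrix},\qquad B_j(\zeta)=\begin{pmatrix}1&-\alpha_j\zeta\\ 1&\beta_j-\alpha_j\zeta\end{pmatrix},\qquad\det B_j=\beta_j. \tag{2.1}$$

Without errors, $r_j=\varphi_j(A)^2b$ and $p_j=\psi_j(A)^2b$. From now on, all these symbols denote *computed* quantities. We put $\rho_j=w^Tr_j$, evaluated exactly, and $R(\zeta)=(\zeta I-A)^{-1}$. We use the following assumptions.

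**A1:** *Every product $Ay$ and every inner product $w^Ty$ is computed with an error of at most $\eta\|y\|$. Every quotient has a relative error of at most $\eta$. The error of a linear combination is at most $\eta$ times the sum of the norms of its terms.*

**A2:** *There is $M\ge2$ such that, whenever the stopping test fails at index $j$,*

$$\max(\|r_j\|,\|u_j\|,\|p_j\|)\le M\min(|w^Tr_j|,|w^Tv_j|).$$

**A3:** *There are $\kappa\ge1$ and a compact subset $K$ of the closed unit disk, containing the spectrum of $A$, such that $\|R(\zeta)\|\le\kappa/\operatorname{dist}(\zeta,K)$ for $\zeta\notin K$. Either $K$ is convex, and we put $\nu=1$, or $K$ consists of $\nu$ points.*

The errors in A1 may be chosen adversarially. Floating-point arithmetic satisfies A1 with $\eta$ of order $n^{3/2}$ times the unit roundoff. Every matrix satisfies A3 with $K$ its numerical range and $\kappa=1$. A matrix $A=V\Lambda V^{-1}$ with diagonal $\Lambda$ also satisfies A3 with $K$ its spectrum and $\kappa=\|V\|\|V^{-1}\|$.

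In Sections 2 and 3 we suppose that A1 and A2 hold and that the stopping test fails for $j=0,\dots,k$. We also suppose that a number $N\ge\max(k+1,M)$ satisfies

$$|\rho_{j+1}|\ge|\rho_j|/N\quad(j<k),\qquad \eta\le N^{-C}. \tag{2.2}$$

The first condition will be verified in the proof of Theorem 1. The letter $c$ denotes positive absolute constants, not always the same, and $C$ denotes a sufficiently large absolute constant. A quantity is *bounded* if its norm is at most $N^c$. It is *negligible* if its norm is at most $N^c\eta$. We write $y\doteq z$ if $y-z$ is negligible.

A sum of $k$ negligible terms is negligible. We also need the following fact.

**(P)** *If all products of consecutive members of $Z_0,\dots,Z_{k-1}$ are bounded and $Z_j'\doteq Z_j$, then corresponding products of the two sequences differ negligibly.*

Indeed, if $\Lambda\ge1$ bounds the products and $\|Z_j'-Z_j\|\le\varepsilon$, expansion shows that the difference is at most $\Lambda((1+\Lambda\varepsilon)^k-1)$.

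Assumptions A1 and A2 give $|\alpha_j|^{\pm1}\le2M$ and $|\beta_j|\le cM^3$. The vectors $v_j,q_j,r_{j+1},u_{j+1},p_{j+1}$ therefore have norms at most $M^c|\rho_j|$. After division by $\rho_j$, the recurrences for $q_j,r_{j+1},u_{j+1},p_{j+1}$ hold up to negligible terms, with $Ap_j$ in place of $v_j$. By (2.2), also

$$\alpha_jw^TAp_j/\rho_j\doteq1,\qquad\beta_j\rho_j/\rho_{j+1}\doteq1\qquad(j<k), \tag{2.3}$$

and $1/\beta_j$ is bounded. We call these facts the *basic relations*.

**Lemma 1** *For $j\le k$ we have $w^Tu_j/\rho_j\doteq1$ and $w^TA(p_j-u_j)/\rho_j\doteq0$. For $j<k$ we have $w^TAq_j/\rho_j\doteq-\beta_j/\alpha_j$.*

**Proof** Put $\xi_j=w^Tu_j/\rho_j-1$ and $\xi'_j=w^TA(p_j-u_j)/\rho_j$, so that $\xi_0=\xi'_0=0$. The basic relations give

$$\xi_{j+1}\doteq w^Tq_j/\rho_j\doteq\xi_j.$$

Since $w^TAu_j/\rho_j\doteq1/\alpha_j-\xi'_j$, the recurrence for $r_{j+1}$ gives

$$\beta_j\doteq\rho_{j+1}/\rho_j\doteq\alpha_j\xi_j'-\alpha_jw^TAq_j/\rho_j .$$

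Thus $w^TAq_j/\rho_j\doteq\xi'_j-\beta_j/\alpha_j$, and

$$\xi'_{j+1}\doteq w^TA(q_j+\beta_jp_j)/\rho_j\doteq\xi'_j .$$

The errors in $\xi_j$ and $\xi_j'$ therefore accumulate only additively. □

We collect the vectors of step $j$ in the array

$$X_j=\frac1{\rho_j}\begin{pmatrix}-u_j&r_j\\-p_j&u_j\end{pmatrix}.$$

When $X_j$ is multiplied on either side by a matrix of polynomials in $A$, the polynomials act on the vectors. An entrywise check shows that the error-free recurrences for $r_{j+1},u_{j+1},p_{j+1}$ are the same as

$$\rho_{j+1}X_{j+1}=\rho_jB_j(A)X_j\operatorname{adj}B_j(A).$$

Hence the basic relations imply

$$X_{j+1}B_j(A)\doteq B_j(A)X_j. \tag{2.4}$$

For a vector $y$, let $\langle y\rangle=w^TR(\zeta)Ay$, and apply this notation entrywise to arrays. Then

$$\zeta\langle y\rangle=\langle Ay\rangle+w^TAy,$$

and $\langle y\rangle=-w^Ty$ at $\zeta=0$ if $A$ is nonsingular. Define the $2\times2$ matrix functions

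$$S_j(\zeta)=H-\langle X_j\rangle,\qquad D_j(\zeta)=-\langle B_j(A)X_j\rangle,\qquad H=\begin{pmatrix}1&-1\\0&0\end{pmatrix}.$$

We have $\operatorname{tr}S_j=1$ and, by A2,

$$\|S_j(\zeta)\|\le\sigma(\zeta):=4M\max(1,\|R(\zeta)\|).$$

With $g=\langle b\rangle/\rho_0$, the first of these matrices is

$$S_0=\begin{pmatrix}1+g&-1-g\\ g&-g\end{pmatrix}. \tag{2.5}$$

Call $\zeta$ *admissible* if $|\zeta|\le N$ and $\|R(\zeta)\|\le N$.

**Lemma 2** *At an admissible point, $B_jS_j\doteq D_j\doteq S_{j+1}B_j$ for $j<k$, and $\det S_j\doteq0$ for $j\le k$.*

**Proof** Write $B_j(\zeta)=B_j(0)-\alpha_j\zeta G$, where $G=\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)$. Since $GH=HG=0$, we obtain the exact identities

$$\begin{aligned}
B_jS_j&=D_j+\begin{pmatrix}1&-1\\1&-1\end{pmatrix}+\alpha_jG\,(w^TAX_j),\\
S_{j+1}B_j&=-\langle X_{j+1}B_j(A)\rangle+\begin{pmatrix}0&-\beta_j\\0&0\end{pmatrix}+\alpha_j(w^TAX_{j+1})\,G .
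\end{aligned}$$

Both rows of $\alpha_jG(w^TAX_j)$ equal $\alpha_j(-w^TAp_j,\,w^TAu_j)/\rho_j$. This is $\doteq(-1,1)$ by (2.3) and Lemma 1, so $B_jS_j\doteq D_j$.

The first column of $(w^TAX_{j+1})G$ is zero. By Lemma 1, its second column is

$$\frac1{\rho_{j+1}}\begin{pmatrix}w^TA(r_{j+1}-u_{j+1})\\ w^TA(u_{j+1}-p_{j+1})\end{pmatrix}\doteq\begin{pmatrix}-w^TAq_j/\rho_j\\0\end{pmatrix}\doteq\begin{pmatrix}\beta_j/\alpha_j\\0\end{pmatrix}.$$

Together with (2.4), this gives $S_{j+1}B_j\doteq D_j$. Taking determinants, we get $\det S_{j+1}\doteq\det S_j$. Finally, $\det S_0=0$ by (2.5). □

For $0\le i\le j\le k$ define the products of *length* $j-i$,

$$P_{ij}=\frac{B_{j-1}\cdots B_i}{|\beta_{j-1}\cdots\beta_i|^{1/2}},\qquad F_{ij}=\frac{D_{j-1}\cdots D_i}{|\beta_{j-1}\cdots\beta_i|^{1/2}}.$$

Products of length zero equal $I$. Whatever the errors are, these functions have two exact properties:

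- $P_{ij}$ and $P_{ij}^{-1}$ are polynomials in $\zeta$ of degree at most $j-i$.
- $F_{ij}$ is rational, has poles only at eigenvalues of $A$, and is $O(|\zeta|^{-(j-i)})$ at infinity.

The next lemma relates the two products.

**Lemma 3** *Let $i<j$ and let $\zeta$ be admissible. Suppose that $\|F_{lm}(\zeta)\|\le N$ whenever $i\le l$, $m\le j$ and $m-l\ge2$. Then, at $\zeta$,*

$$\|F_{ij}\|\,\|P_{ij}-F_{ij}\|\le64\sigma^2. \tag{2.6}$$

*Moreover, $\|P_{ij}^{-1}\|\|F_{ij}\|$ is bounded and $P_{ij}^{-1}F_{ij}\doteq S_i$.*

**Proof** By Lemma 2, the eigenvalues of $S_l$ are $\varepsilon_l\doteq0$ and $1-\varepsilon_l$. Hence $\hat S_l=(S_l-\varepsilon_lI)/(1-2\varepsilon_l)$ is a projector of rank one, with $\hat S_l\doteq S_l$ and $\|\hat S_l\|\le2\sigma$.

Let the columns of $V_l$ span the range and the kernel of $\hat S_l$ and have equal lengths, scaled so that $|\det V_l|=1$. The sine of the angle between them is $1/\|\hat S_l\|$. Therefore

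$$\|V_l^{-1}\|^2=\|V_l\|^2\le4\sigma,\qquad V_l^{-1}\hat S_lV_l=I_1:=\operatorname{diag}(1,0).$$

Put $B_l'=V_{l+1}^{-1}P_{l,l+1}V_l$ and $D_l'=V_{l+1}^{-1}F_{l,l+1}V_l$. These matrices are bounded, $|\det B_l'|=1$, and $B_l'I_1\doteq D'_l\doteq I_1B_l'$ by Lemma 2. So there are bounded numbers $a_l,b_l$ with $|a_lb_l|=1$ such that

$$D_l'/a_l\doteq I_1,\qquad B'_l/b_l\doteq\operatorname{diag}(a_l/b_l,1).$$

Write $a_{lm}=a_l\cdots a_{m-1}$ and $b_{lm}=b_l\cdots b_{m-1}$. By (P),

$$V_m^{-1}F_{lm}V_l/a_{lm}\doteq I_1. \tag{2.7}$$

The hypothesis now shows that all $a_{lm}$ with $i\le l<m\le j$ are bounded. So are the quotients $a_{lm}/b_{lm}$, whose moduli are $|a_{lm}|^2$. A second use of (P) gives

$$V_j^{-1}P_{ij}V_i/b_{ij}\doteq\operatorname{diag}(a_{ij}/b_{ij},1). \tag{2.8}$$

Subtracting $a_{ij}/b_{ij}$ times (2.7), we get

$$V_j^{-1}(P_{ij}-F_{ij})V_i/b_{ij}\doteq\operatorname{diag}(0,1).$$

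Thus $\|P_{ij}-F_{ij}\|\le8\sigma|b_{ij}|$ and $\|F_{ij}\|\le8\sigma|a_{ij}|$, which proves (2.6).

The determinant of $V_j^{-1}P_{ij}V_i$ is $\prod_l\det B'_l\doteq a_{ij}b_{ij}$, a number of modulus one. Taking adjugates in (2.8), we obtain

$$a_{ij}V_i^{-1}P_{ij}^{-1}V_j\doteq\operatorname{diag}(1,a_{ij}/b_{ij}).$$

Together with (2.7), this proves the remaining assertions. □

## 3 Bounds for the products

The trivial bound for $F_{ij}$ is exponential in $j-i$. We now prove a polynomial bound outside $K_\delta$. In both proofs, a bound for short products makes Lemma 3 applicable to longer ones. Since $P_{ij}$ has no poles, (2.6) then restores the bound.

**Lemma 4** *Let A3 hold with convex $K$, and let $0<\delta\le1$. There is an absolute constant $c$ with the following property. If $L^2=c(k+1)\kappa^2M^2\delta^{-4}$ and $N\ge L^2$, then $\|F_{ij}(\zeta)\|\le L$ for all $i\le j\le k$ and all $\zeta$ with $\operatorname{dist}(\zeta,K)\ge\delta$.*

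**Proof** We may assume $k\ge1$. Fix such a point $\zeta$, and let $z_0$ be the nearest point of $K$. Put $t=4/\delta$ and

$$z_1=z_0-t\,\frac{\zeta-z_0}{|\zeta-z_0|}.$$

By convexity, $|z-z_1|^2\le4+t^2\le(t+\delta/2)^2$ for $z\in K$, whereas $|\zeta-z_1|\ge t+\delta$.

Consider the circles with centre $z_1$ and radii

$$t_m=t+\frac{3\delta}4+\frac{m\delta}{4k},\qquad 0\le m\le k.$$

Their points are admissible, and $\sigma\le\overline\sigma:=16\kappa M/\delta$ on them. We show by induction on $m$ that all products of length at most $m$ satisfy $\|F(z)\|\le L$ for $|z-z_1|\ge t_m$. The case $m=k$ proves the lemma, and the case $m=0$ is trivial.

Let $F$ have length $m+1$, and let $P$ be the corresponding polynomial product. On the circle of radius $t_m$, every subproduct of length at least two splits into two factors of length at most $m$. Its norm is therefore at most $L^2\le N$, and Lemma 3 applies.

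The Laurent series of $F$ about $z_1$ contains only negative powers, and that of $P$ only nonnegative powers. Hence $\operatorname{tr}(F^*P)$ has mean zero on this circle. By (2.6),

$$\operatorname{mean}\,\operatorname{tr}(F^*F)=\operatorname{mean}\,\operatorname{tr}\big(F^*(F-P)\big)\le128\,\overline\sigma^2 .$$

We apply the Cauchy–Schwarz inequality to the Laurent series. For $|z-z_1|\ge t_{m+1}$ this gives

$$\|F(z)\|^2\le128\,\overline\sigma^2\frac{t_m^2}{t_{m+1}^2-t_m^2}\le64\,\overline\sigma^2\frac{t_m}{t_{m+1}-t_m}\le\frac{1280\,k\,\overline\sigma^2}{\delta^2}\le L^2. \qquad\square$$

For finite $K$ we use two classical results. Let $\mathcal H(E)$ be the infimum of $\sum_a\varrho_a^{1/4}$ over all coverings of $E$ by disks with radii $\varrho_a$.

*Frostman's lemma* [13, Chapter 8]. A compact set $E$ carries a measure $\mu$ with $\mu(E)\ge c\,\mathcal H(E)$ that gives mass at most $t^{1/4}$ to every disk of radius $t$.

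*Beurling's estimate* [7, Section III.9]. Let $V$ be a bounded simply connected domain. The harmonic measure at $\zeta\in V$ of the part of $\partial V$ in the disk $\{|z-z_0|\le\varrho\}$ is at most $c\,(\varrho/|\zeta-z_0|)^{1/2}$.

From now on we put

$$Q=(k+1)\kappa\nu M/\delta .$$

**Lemma 5** *Let A3 hold with finite $K$, and let $0<\delta\le1$. There is an absolute constant $c$ with the following property. If $L=Q^c$ and $N\ge L^2$, then $\|F_{ij}(\zeta)\|\le L$ for all $i\le j\le k$ and all $\zeta$ with $\operatorname{dist}(\zeta,K)\ge\delta$.*

**Proof** Again let $k\ge1$. Let $\varepsilon=Q^{-c}$, with $c$ to be fixed in part (c). Let $O$ be the unbounded component of $\{\zeta:\operatorname{dist}(\zeta,K)>\varepsilon\}$.

Choose a power $\ell$ of $Q$ so large that $\ell\ge cM^3$, that $\ell\ge8\sigma$ on $O$, and that all products satisfy $\|F\|<\ell$ for $|\zeta|\ge2$. The last requirement is met by Lemma 4, applied to the unit disk. Put $L=\ell^3$. At a point of $O$ where Lemma 3 applies, (2.6) shows that

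$$\|F\|\ge\ell\quad\Longrightarrow\quad\|P-F\|\le\ell. \tag{3.1}$$

Define the compact set $\Sigma_m$ as the complement of

$$\{\zeta\in O:\ \|F_{ij}(\zeta)\|<L\text{ whenever }j-i\le2^m\}.$$

(a) Suppose that $F=F_{j,j+1}$ satisfies $\|F(\zeta_1)\|\ge L$ at some $\zeta_1\in O$. Since $O$ is connected and $F(\infty)=0$, we have $\|F(\zeta_2)\|=\ell$ at some $\zeta_2\in O$. Both points have modulus less than $2$.

By (3.1), $\|P(\zeta_2)\|\le2\ell$. The first column of $B_j$ then shows that $|\beta_j|^{-1/2}\le2\ell$. Hence $\|P(\zeta_1)\|\le c\,\ell M^3<L-\ell$, contrary to (3.1).

So $\Sigma_0$ is the complement of $O$. A connected cluster of $\nu'$ disks of radius $\varepsilon$ lies, together with its holes, in a disk of radius $2\nu'\varepsilon$. Therefore

$$\mathcal H(\Sigma_0)\le\nu(2\varepsilon)^{1/4}.$$

(b) We show that $\mathcal H(\Sigma_{m+1})\le c\,\mathcal H(\Sigma_m)$. Cover $\Sigma_m$ by finitely many open disks with centres $z_a$ and radii $\varrho_a$, where $\sum_a\varrho_a^{1/4}\le2\mathcal H(\Sigma_m)$. Let $\mathcal D$ be the union of their closures. Outside the open disks, all products of length at most $2^{m+1}$ satisfy $\|F\|\le L^2\le N$.

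Let $\zeta\in\Sigma_{m+1}\setminus\mathcal D$, and choose such a product with $\|F(\zeta)\|\ge L$. Let $U$ be the component of $\{z\notin\mathcal D:\|F(z)\|>\ell\}$ that contains $\zeta$. This set is bounded, and (3.1) holds on $\overline U$. Thus $\|P\|\le2L^2$ on $\partial U$ and $\|P\|\le2\ell$ on $\partial U\setminus\mathcal D$. On the other hand, $\|P(\zeta)\|\ge L-\ell\ge2\ell^2$.

We now fill in the holes of $U$. Take the closure of the unbounded component of the complement of $\overline U$, and let $V$ be the component of its complement that contains $U$. Then $V$ is bounded and simply connected, and $\partial V\subset\partial U$.

The function $\log\|P\|$ is subharmonic in the whole plane. Let $h$ be the harmonic measure of $\partial V\cap\mathcal D$ at $\zeta$ in $V$. Then

$$\log(2\ell^2)\le\log(2\ell)+h\log(L^2/\ell),$$

so $h\ge1/5$. By Beurling's estimate,

$$\sum_a\min\big(1,\varrho_a/|\zeta-z_a|\big)^{1/2}\ge c. \tag{3.2}$$

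This inequality also holds for $\zeta\in\mathcal D$, and hence on all of $\Sigma_{m+1}$.

Integrate (3.2) with respect to a Frostman measure $\mu$ on $\Sigma_{m+1}$. The $a$-th term contributes

$$\int_0^1\mu\{|\zeta-z_a|<\varrho_a/t^2\}\,dt\le2\varrho_a^{1/4}.$$

This proves the claim.

(c) For $m=\lceil\log_2k\rceil$ we obtain $\mathcal H(\Sigma_m)\le(2k)^c\nu(2\varepsilon)^{1/4}$, where the constant does not depend on $\varepsilon$ or $\ell$. We fix $\varepsilon=Q^{-c}$ so that this bound is less than $(\delta/4)^{1/4}$.

A connected set of diameter $d$ has $\mathcal H\ge(d/2)^{1/4}$. So every connected subset of $\Sigma_m$ has diameter less than $\delta/2$.

Suppose that $\|F_{ij}(\zeta)\|>L$ and $\operatorname{dist}(\zeta,K)\ge\delta$. The component of $\{\|F_{ij}\|>L\}$ containing $\zeta$ lies in $\Sigma_m$, so its closure contains no pole. This contradicts the maximum principle. □

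## 4 Convergence and backward stability

We can now prove the main results. Condition (2.2) is no longer assumed.

**Theorem 1** *There are absolute constants $c$ and $C$ with the following property. Let A1–A3 hold, let $0<2\delta\le\operatorname{dist}(0,K)$, and let the stopping test of Algorithm 1 fail for $j=0,\dots,k$. If*

$$\eta\le(\omega/Q)^C,\qquad Q=(k+1)\kappa\nu M/\delta, \tag{4.1}$$

*then*

$$\|r_k\|\le\Gamma\,\mathcal E_k(K_\delta)^2\,\|b\|, \tag{4.2}$$

*where $\Gamma=c(k+1)\kappa^2M^3\delta^{-4}$ for convex $K$ and $\Gamma=Q^c$ for finite $K$. Moreover,*

$$\|b-As_j-r_j\|\le\omega\|b\|\qquad(j\le k+1). \tag{4.3}$$

**Proof** Take $L$ from Lemma 4 or Lemma 5, and put $N=2ML^2/\omega$. Then (4.1) implies $\eta\le N^{-C}$, with a different constant that we may take as large as we need.

Let $j\le k$, and suppose that $|\rho_{l+1}|\ge|\rho_l|/N$ for all $l<j$. This is vacuous for $j=0$. The results of Sections 2 and 3 then apply to the first $j$ steps.

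The point $\zeta=0$ is admissible. By Lemma 1, for $l<j$,

$$S_l(0)=H+w^TX_l\doteq Z_l:=\begin{pmatrix}0&0\\-w^Tp_l/\rho_l&1\end{pmatrix}.$$

We have $B_l(0)Z_l=\beta_lZ_l$ and $Z_mZ_l=Z_l$. Lemma 2 gives $D_l(0)/\beta_l\doteq Z_l$, and (P) gives, for $j\ge1$,

$$F_{0j}(0)/\theta_j\doteq Z_0,\qquad\theta_j=\prod_{l<j}\beta_l|\beta_l|^{-1/2}. \tag{4.4}$$

By (2.3), $\theta_j^2|\rho_0/\rho_j|\doteq1$. Since $\|Z_0\|\ge1$ and $|\rho_0|\le\|b\|$, we obtain

$$|\rho_j|\le2\|F_{0j}(0)\|^2\|b\|.$$

This inequality is also true for $j=0$.

Let $T$ be a polynomial of degree at most $j$ with $T(0)=1$. The function $TF_{0j}$ is holomorphic outside $K$, including at infinity. The maximum principle on the complement of $K_\delta$ gives $\|F_{0j}(0)\|\le L\max_{K_\delta}|T|$. Hence

$$|\rho_j|\le2L^2\mathcal E_j(K_\delta)^2\|b\|\le2L^2\|b\|. \tag{4.5}$$

If $j<k$, then A2 and the failure of the stopping test give

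$$|\rho_{j+1}|\ge\omega\|b\|/M\ge|\rho_j|/N.$$

By induction, (2.2) holds, and (4.5) holds for every $j\le k$. Since $\|r_k\|\le M|\rho_k|$, we get (4.2) with $\Gamma=2ML^2$.

By (4.5), all vectors formed in steps $0,\dots,k$ are bounded after division by $\|b\|$. Each step therefore changes $(b-As_j-r_j)/\|b\|$ by a negligible amount. This proves (4.3). □

Thus, under (4.1) and A2, the algorithm stops no later than the first $k$ with $\Gamma\mathcal E_k(K_\delta)^2\le\omega$. Its true residual is then at most $2\omega\|b\|$.

**Theorem 2** *Under the assumptions of Theorem 1, with $k\ge1$, there are points $z_1,\dots,z_m\in\partial K_\delta$ and vectors $b',w'\in\mathcal C^m$ with*

$$\|w'\|^2=\|b'\|^2/\|b\|^2\le(Q/\omega)^c\,\eta$$

*that have the following property. Apply the error-free CGS recurrences, with unconjugated inner products, to*

$$\tilde A=\operatorname{diag}(A,z_1,\dots,z_m),\qquad\tilde b=\begin{pmatrix}b\\b'\end{pmatrix},\qquad\tilde w=\begin{pmatrix}w\\w'\end{pmatrix}.$$

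*Then they produce exactly the computed coefficients $\alpha_0,\dots,\alpha_{k-1}$ and $\beta_0,\dots,\beta_{k-2}$.*

**Proof** We keep the number $N$ of the previous proof.

(a) By (4.4), the number $t=(F_{0k}(0))_{12}/(F_{0k}(0))_{22}$ is negligible. Define

$$y(\zeta)=P_{0k}^{-1}\begin{pmatrix}1&-t\\0&1\end{pmatrix}F_{0k}\begin{pmatrix}0\\1\end{pmatrix}.$$

This function is holomorphic outside $K$, including at infinity. Since $P_{0k}(0)$ is lower triangular, the choice of $t$ gives $y_1(0)=0$.

Lemmas 4 and 5 make Lemma 3 applicable on $\partial K_\delta$. There, by (2.5),

$$y\doteq-(1+g,\,g)^T.$$

By the maximum principle, the same holds everywhere outside $K_\delta$. In particular, $y_1-y_2\doteq-1$ has no zeros there. Hence $\tilde g=y_2/(y_1-y_2)$ is holomorphic outside $K_\delta$, with $\tilde g\doteq g$ and $\tilde g(0)=-1$.

Put

$$h=w^TR(\zeta)b=\rho_0(1+g)/\zeta,\qquad\tilde h=\rho_0(1+\tilde g)/\zeta .$$

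Both functions are holomorphic outside $K_\delta$, and $(\tilde h-h)/\|b\|$ is negligible on $\partial K_\delta$.

(b) For polynomials $T$, define

$$\mathcal L(T)=\frac1{2\pi i}\oint_{\partial K_\delta}T\tilde h\,d\zeta .$$

For $j\le k$ we have $P_{0j}P_{0k}^{-1}=P_{jk}^{-1}$, and so $P_{0j}y=O(|\zeta|^{-j})$ at infinity. The vector $y$ is proportional to $(1+\tilde g)(1,1)^T-(0,1)^T$. Taking first components, we obtain

$$(1+\tilde g)\varphi_j-(B_{j-1}\cdots B_0)_{12}=O(|\zeta|^{-j}).$$

The case $j=1$ shows that $\tilde g(\infty)=0$, so $\mathcal L(1)=\rho_0\ne0$.

The subtracted polynomial vanishes at $0$. Dividing by $\zeta$, we see that $\tilde h\varphi_j$ is a polynomial plus $O(|\zeta|^{-j-1})$. Consequently,

$$\mathcal L(\zeta^i\varphi_j)=0\qquad(0\le i<j\le k).$$

(c) For $j<k$, the polynomial $\zeta\psi_j=(\varphi_j-\varphi_{j+1})/\alpha_j$ is also $\mathcal L$-orthogonal to all polynomials of degree less than $j$. Since $\psi_j-\varphi_j$ has degree less than $j$,

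$$\mathcal L(\zeta\psi_j^2)=\mathcal L(\varphi_j^2)/\alpha_j .$$

For $j<k-1$ it follows that

$$0=\mathcal L(\zeta\psi_{j+1}\psi_j)=\big(\beta_j\mathcal L(\varphi_j^2)-\mathcal L(\varphi_{j+1}^2)\big)/\alpha_j .$$

By induction, $\mathcal L(\varphi_j^2)\ne0$ for $j<k$, and

$$\alpha_j=\frac{\mathcal L(\varphi_j^2)}{\mathcal L(\zeta\psi_j^2)}\quad(j<k),\qquad\beta_j=\frac{\mathcal L(\varphi_{j+1}^2)}{\mathcal L(\varphi_j^2)}\quad(j<k-1).$$

These are the error-free CGS formulas for any data with $\tilde w^TT(\tilde A)\tilde b=\mathcal L(T)$ for $\deg T\le2k$.

(d) The length of $\partial K_\delta$ is at most $4\pi\nu$. By (a),

$$\mathcal L(T)-w^TT(A)b=\int T\,d\mu,$$

where $\mu$ is a complex measure on $\partial K_\delta$ whose total variation is at most $N^c\eta\|b\|$.

If $\mu\neq0$, its vector of moments of orders $0,\dots,2k$, divided by the total variation, lies in the convex hull of the compact set

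$$\{\lambda(1,z,\dots,z^{2k}):\ |\lambda|=1,\ z\in\partial K_\delta\}.$$

By Carathéodory's theorem, $\mu$ may be replaced by finitely many masses $\mu_i$ at points $z_i$, with the same moments and no greater total variation. It remains to write $\mu_i=w_i'b_i'$ with $|b_i'|=\|b\|\,|w_i'|$. □

The same analysis covers the BiCG method. It starts from $r_0=p_0=b$ and $\tilde r_0=\tilde p_0=w$, and with $\rho_j=\tilde r_j^Tr_j$ it computes

$$\begin{aligned}
&\alpha_j=\rho_j/\tilde p_j^TAp_j,\qquad r_{j+1}=r_j-\alpha_jAp_j,\qquad\tilde r_{j+1}=\tilde r_j-\alpha_jA^T\tilde p_j,\\
&\beta_j=\rho_{j+1}/\rho_j,\qquad p_{j+1}=r_{j+1}+\beta_jp_j,\qquad\tilde p_{j+1}=\tilde r_{j+1}+\beta_j\tilde p_j .
\end{aligned}$$

We extend A1 to products with $A^T$, and we allow an error of $\eta\|\tilde y\|\|y\|$ in $\tilde y^Ty$.

**Theorem 3** *Let the BiCG method satisfy A1. Let A3 and (4.1) hold, with $0<2\delta\le\operatorname{dist}(0,K)$. Suppose that, for $j\le k$, we have $\|r_j\|\|\tilde r_j\|>\omega\|b\|$ and*

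$$\max(\|r_j\|,\|p_j\|)\,\max(\|\tilde r_j\|,\|\tilde p_j\|)\le M\min(|\rho_j|,|\tilde p_j^TAp_j|). \tag{4.6}$$

*Then $\|r_k\|\|\tilde r_k\|\le\Gamma\mathcal E_k(K_\delta)^2\|b\|$, and the conclusion of Theorem 2 holds.*

**Proof** The proofs of the lemmas, of (4.5) and of Theorem 2 use only A2, the basic relations, the lower bound $|\rho_j|\ge\omega\|b\|/M$, and the norms of $A$, $R(\zeta)$ and the functional $w^T$. They are therefore valid in any finite-dimensional normed space.

Take the dual space of the algebra of complex polynomials in $A$, the algebra being equipped with the spectral norm. Let $A$ act on a functional $\lambda$ by $(A\lambda)(Y)=\lambda(AY)$, and replace $w^T$ by evaluation at $I$. The norm bounds for $A$, $R(\zeta)$ and $w^T$ are preserved.

Let $[\tilde y,y]$ be the functional $Y\mapsto\tilde y^TYy$. Its norm is at most $\|\tilde y\|\|y\|$, and

$$A[\tilde y,y]=[\tilde y,Ay]=[A^T\tilde y,y].$$

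In place of the CGS vectors $r_j,p_j,u_j,q_j$, take respectively

$$[\tilde r_j,r_j],\qquad[\tilde p_j,p_j],\qquad\tfrac12\big([\tilde r_j,p_j]+[\tilde p_j,r_j]\big),\qquad\tfrac12\big([\tilde r_{j+1},p_j]+[\tilde p_j,r_{j+1}]\big).$$

By (4.6), we again have $|\alpha_j|^{\pm1}\le2M$ and $|\beta_j|\le cM^3$, and the first three functionals have norms at most $M|\rho_j|$. Bilinear expansion of the BiCG recurrences gives the CGS recurrences for these functionals, with errors at most $M^c\eta|\rho_j|$. So the basic relations hold.

Finally, (4.6) gives $\omega\|b\|<\|r_j\|\|\tilde r_j\|\le M|\rho_j|$. The assertions now follow as before. □

We add several comments on these results.

1) By (4.1), it suffices to work with $O(\log(Q/\omega))$ correct digits, plus $O(\log n)$ digits for the accumulation of rounding errors. The factor $\Gamma$ does not depend on $\omega$.

2) For convex $K$, it is known [2] that $\varrho^k\le\mathcal E_k(K_\delta)\le3\varrho^k$. Here $1/\varrho$ is the modulus at $0$ of the conformal map of the exterior of $K_\delta$ onto the exterior of the unit disk, fixing infinity. Hence $\mathcal E_k(K_\delta)^2\le9\,\mathcal E_{2k}(K_\delta)$. Since $k$ steps cost $2k$ products, (4.2) has the same rate per product as the bound based on $K_\delta$ for unrestarted GMRES.

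3) Some hypothesis like A2 is necessary. Let $A=(2I+Y)/3$, where $Y$ is the cyclic shift of order three, and let $w=b=e_1$. This matrix is normal and its numerical range lies in $\operatorname{Re}z\ge1/2$. Nevertheless $r_1=e_3/4$, so $w^Tr_1=0$. Random shadow vectors exclude exact breakdown of error-free Lanczos-type methods with probability one (see, e.g., [18]). We do not prove a bound on $M$ for perturbed runs, and this remains the main open question. The quantities in A2 can be monitored at the cost of a few norms per step.

4) The theorems concern the unsmoothed iterates. The smoothing in [12] does not feed back into the recurrences of Algorithm 1, so they apply to the underlying sequence of that method. We have not analysed errors made in the smoothing itself.

5) The exponent $C$ has not been optimized. The results describe how the required precision grows with the data. They do not certify a particular run in double precision.

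## 5 Jacobian-free descent methods

We return to the system $f(x)=0$ and assume that, for some $a>0$ and all $x,y\in\mathcal R^n$,

$$\|J(x)\|\le\overline J,\qquad\|J(x)-J(y)\|\le\overline L\|x-y\|,\qquad y^TJ(x)y\ge a\|y\|^2. \tag{5.1}$$

Put $\chi=\overline J/a$. For simplicity, the differences (1.2) are the only source of error in this section.

**Algorithm 2.** Jacobian-free descent method.

**Data:** $x_1\in\mathcal R^n$, $0<\overline\omega<1$, $\tau>0$. Set $i=1$.

**Step 1:** Direction determination. Stop if $f(x_i)=0$. Run Algorithm 1 with $A=J(x_i)/\overline J$, $b=-f(x_i)$, $\omega=\overline\omega/2$ and any unit shadow vector, forming all products by (1.2). If it stops at index $j$, set $d_i=s_j/\overline J$.

**Step 2:** Backtracking. Let $t_i$ be the first of $1,\frac12,\frac14,\dots$ such that

$$\|f(x_i+t_id_i)\|\le\big(1-t_i(1-\overline\omega)/2\big)\|f(x_i)\|.$$

Set $x_{i+1}=x_i+t_id_i$, increase $i$ by one and go to Step 1.

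**Theorem 4** *There are absolute constants $c$ and $C$ with the following property. Let (5.1) hold, let all inner runs satisfy A2 with the same $M$, and let*

$$\overline L\tau/\overline J\le\big(\overline\omega/(\chi M)\big)^C. \tag{5.2}$$

*Then every inner run needs at most $c\chi\log(\chi M/\overline\omega)$ evaluations of $f$ and returns a direction satisfying (1.1). The iterates converge to the unique solution of $f(x)=0$, and*

$$\|f(x_{i+1})\|\le\Big(1-\frac{\underline t(1-\overline\omega)}2\Big)\|f(x_i)\|,\qquad\underline t=\min\Big(1,\frac{(1-\overline\omega)a^2}{8\overline L\|f(x_1)\|}\Big).$$

**Proof** (a) The difference (1.2) has an error of at most $\overline L\tau\|y\|/2$. So A1 holds with $\eta=\overline L\tau/(2\overline J)$.

Let $K$ be the numerical range of $A$, and put $\kappa=1$ and $\delta=1/(2\chi)$. Then $\operatorname{dist}(0,K)\ge2\delta$, and $K_\delta$ lies in $\{z:\operatorname{Re}z\ge\delta,\ |z|\le2\}$.

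Let $T$ be the Taylor polynomial of degree $k$ of $\exp(-kz/8)$. On $K_\delta$,

$$|T(z)|\le e^{-k/(16\chi)}+\sum_{l>k}\frac{(k/4)^l}{l!}\le e^{-k/(16\chi)}+3(e/4)^k\le4e^{-k/(16\chi)}.$$

Hence $\Gamma\mathcal E_k(K_\delta)^2\le\omega$ for some $k\le c\chi\log(\chi M/\overline\omega)$. For this $k$ we have $Q/\omega\le(\chi M/\overline\omega)^c$, so (5.2) implies (4.1).

By (4.2), the inner run stops at some index $j\le k$, and $j\ge1$ because $\omega<1$. Theorem 1, applied with $j-1$ in place of $k$, gives $\|b-As_j\|\le2\omega\|b\|$ by (4.3). This is (1.1).

(b) The rest is the standard argument for inexact Newton methods [6], [12]. By (1.1) and (5.1), $\|d_i\|\le2\|f(x_i)\|/a$. For $0<t\le1$ it follows that

$$\|f(x_i+td_i)\|\le\big(1-t(1-\overline\omega)\big)\|f(x_i)\|+2\overline Lt^2\|f(x_i)\|^2/a^2 .$$

The test in Step 2 is therefore passed whenever $t\le(1-\overline\omega)a^2/(4\overline L\|f(x_i)\|)$. So $t_i\ge\underline t$, which gives the stated decrease.

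Consequently $\sum_i\|d_i\|<\infty$, and the iterates converge to a zero of $f$. This zero is unique by the last inequality in (5.1). □

The increment $\tau$ in Theorem 4 is fixed and does not depend on the final accuracy. The dimension enters neither (5.2) nor the work estimate, except through $M$.
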